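# Four Rounds of Adaptivity Are Necessary and Sufficient for Kernel Matrix Approximation from Linearly Many Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider low-rank approximation of an $n\times n$ kernel matrix whose entries must be requested in a small number of batches, or rounds. About $nk$ entries suffice for a relative-error rank-$k$ approximation, but existing algorithms with this cost use a number of rounds that grows with $n$ or $k$. In this paper we determine the tradeoff between rounds and entries. For trace-norm error, any fixed accuracy and any $k\ge5$, the optimal numbers of entries in one, two, three and at least four rounds are
$$\Theta(n^2),\qquad \Theta(n^{3/2}k^{1/2}),\qquad \Theta(n^{6/5}k^{4/5}),\qquad \Theta(nk),$$
with no logarithmic factors. We prove equally tight bounds for selecting a given number of Nyström landmarks. The lower bounds hold for randomized algorithms, every approximation factor and every Schatten norm. We also give a four-round algorithm with relative Frobenius error that reads $n\,\mathrm{poly}(k/\epsilon)\log^2n$ entries, so four rounds is the threshold for that norm as well.

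## 1 Introduction

Given a positive semidefinite (PSD) matrix $A\in\mathbb R^{n\times n}$, such as the kernel matrix of $n$ data points, the *Nyström method* picks a set $C\subseteq[n]$ of landmarks and replaces $A$ by
$$A\langle C\rangle=A_{:,C}\,A_{C,C}^{\dagger}\,A_{C,:}.$$
The benchmark is the best rank-$k$ approximation $A_k$, whose trace-norm error is $\tau=\|A-A_k\|_*$. There are two natural tasks. In *selection* we output at most $s$ landmarks satisfying Eq. (1). In *reconstruction* we output a matrix $B$ of rank at most $k$ satisfying Eq. (2).
$$\mathrm{err}(C):=\|A-[A\langle C\rangle]_k\|_*\le(1+\epsilon)\tau,\tag{1}$$
$$\|A-B\|_*\le(1+\epsilon)\tau.\tag{2}$$
Eq. (1) says that the landmarks span a $(1+\epsilon)$-optimal solution of kernel PCA. When $A$ has rank $k$, both guarantees require zero error.

Both tasks can be solved from roughly $nk/\epsilon$ entries, and the known methods fall into two classes. *Pivoting* methods choose each landmark from the residual left by the earlier ones (Chen et al., 2025; Epperly, 2026). *Leverage score* methods refine a sampling distribution through logarithmically many levels (Musco and Musco, 2017). The second class also supplies the first stage of the sublinear algorithms for relative Frobenius error (Musco and Woodruff, 2017; Bakshi et al., 2020).

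All these methods wait for many answers in sequence. When similarities come from experiments, human annotators or distributed jobs, the number of waits can matter as much as the number of entries. It is therefore natural to ask how many entries are needed when only $t$ rounds of requests are allowed. To our knowledge, this was not known for general kernel matrices and any constant $t\ge2$. There are three difficulties:

- **Rare directions.** A direction carried by a single point must be found, and neither the diagonal nor a uniform sample reveals it.
- **Slow refinement.** Reading $u$ random columns reduces the number of unexplained points by a factor of about $u/k$. With $u=O(k)$, repeating this step takes $\log(n/k)$ rounds.
- **Early discoveries.** A randomized algorithm can find a few very rare points in its first round and use them as probes in its second. A lower bound must account for this, and the optimal three-round algorithm does exactly this.

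### 1.1 Assumptions

We assume only that $A$ is PSD. In particular, there is no incoherence or spectral gap condition. A *$t$-round algorithm* requests $t$ batches of entries, each of which may depend on earlier answers and on random coins. Its cost is the worst-case total number of entries requested. Entries and arithmetic are exact.

### 1.2 Our contributions

1. **Selection.** We give algorithms with one, two and three rounds. Their costs are optimal up to absolute constants, jointly in $n$, $k$ and $s$. More than three rounds do not help.
2. **Reconstruction.** Four rounds and $O(nk/\epsilon)$ entries achieve Eq. (2). Three rounds cost an additional $O(n^{6/5}k^{4/5})$ entries, and two rounds an additional $O(n^{3/2}k^{1/2})$.
3. **Lower bounds.** These additional terms are necessary, whatever approximation factor and output rank are allowed.
4. **Frobenius error.** Four rounds and $n\,\mathrm{poly}(k/\epsilon)\log^2n$ entries give relative Frobenius error, for PSD matrices and for distance matrices of negative type.

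### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\preceq$ for the PSD order. For any matrix $Y$, $Y_k$ is a best rank-$k$ approximation and $\tau_k(Y)=\|Y-Y_k\|_F^2$. Throughout, $1\le k\le n$ and $0<\epsilon<1$. The symbols $c,c_0,c_1,c_2$ and all constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 1.4 Outline of the paper

Section 2 introduces the sampling tools. Section 3 states the algorithms and their guarantees, and Section 4 proves them. Section 5 reviews related work. Section 6 states the lower bounds and discusses what remains open. The appendices prove the sampling lemmas and the lower bounds.

## 2 Preliminaries

### 2.1 Feature vectors and residuals

Write $A=X^\top X$, where $X$ has columns $x_1,\dots,x_n\in\mathbb R^n$. Then $\tau=\tau_k(X)$. Let $P_C$ be the orthogonal projector onto $\mathrm{span}\{x_j:j\in C\}$, so that $A\langle C\rangle=X^\top P_CX$. Since $[A\langle C\rangle]_k\preceq A$,
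$$\mathrm{err}(C)=\|X\|_F^2-\|[P_CX]_k\|_F^2=\min\{\|X-Y\|_F^2:\ P_CY=Y,\ \mathrm{rank}(Y)\le k\}.\tag{3}$$
The *residual* of point $i$ is
$$\mathrm{res}_i(C)=\|(I-P_C)x_i\|^2=A_{ii}-A_{i,C}A_{C,C}^\dagger A_{C,i}.$$

For the analysis, let $\Pi$ project onto the orthogonal complement of a top-$k$ left singular subspace of $X$, and put $\rho(Y)=\|\Pi Y\|_F^2$. The function $\rho$ is additive over columns, $\rho(X)=\tau$, and $\tau_k(Y)\le\rho(Y)$ for every $Y$.

### 2.2 Sampling schemes

*Uniform sampling.* A uniform sample of size $u$ is a matrix of $u$ independent, uniformly chosen columns of $X$. Its Gram matrix costs at most $u^2$ entries.

*Compression.* Given the Gram matrix of $Y$, the procedure $\mathrm{Compress}(Y)$ returns at most $c_0k$ rescaled columns of $Y$ that approximate it spectrally (Lemma 1). It reads no further entries.

*Trimming.* Given numbers $d_i$, $\mathrm{Top}(J,m)$ denotes the $\lfloor m\rfloor$ indices of $J$ with the largest $d_i$, or all of $J$ if $|J|\le m$.

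*Residual sampling.* The procedure $\mathrm{Finish}(C_0,d)$ first sets $d_i=0$ for $i\in C_0$. It then returns $C_0$ together with $\lfloor s/2\rfloor$ independent indices drawn with probabilities proportional to $d_i$. It draws nothing if $d=0$, and it reads no entries.

## 3 Kernel approximation via few rounds of sampling

Table 1 summarizes the results.

**Table 1.** Numbers of entries, up to constant factors, for $k\ge5$. The selection column is tight for $ck/\epsilon\le s\le n/4$. The reconstruction column is tight for each fixed $\epsilon$.

| Rounds | Selection of $s$ landmarks | Reconstruction |
|---|---|---|
| 1 | $n^2k/s$ | $n^2$ |
| 2 | $nk+(nk)^{4/3}s^{-2/3}$ | $n^{3/2}k^{1/2}+nk/\epsilon$ |
| 3 | $nk$ | $n^{6/5}k^{4/5}+nk/\epsilon$ |
| 4 or more | $nk$ | $nk/\epsilon$ |

### 3.1 Landmark selection

A uniform sample of size $u$ explains all but $O(nk/u)$ points, and it still does so after compression to $O(k)$ landmarks. With one round, we simply add the unexplained points to the output.

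**Algorithm 1 (one round).**

1. Draw a uniform sample $Y$ of size $\lceil1600nk/s\rceil$. *Round 1:* read the diagonal and the sampled columns of $A$.
2. Let $C_1$ index $\mathrm{Compress}(Y)$. Set $d_i=\mathrm{res}_i(C_1)$ and $O_1=\mathrm{Top}([n],s/4)$.
3. Output $\mathrm{Finish}(C_1\cup O_1,d)$.

With two rounds, the first round does two jobs. It narrows down the possible exceptions to a set $O_1$. It also summarizes a sample that is too large to be read in full, by compressing many small groups separately. The second round compares these summaries with $O_1$.

**Algorithm 2 (two rounds).** Put $q=\lceil(nk/s^2)^{1/3}\rceil$ and $g=\lceil1600nk/(sq^2)\rceil$.

1. Draw a uniform sample $Y^{(0)}$ of size $kq$, and uniform samples $Y^{(1)},\dots,Y^{(q^2)}$ of size $g$ each. *Round 1:* read the diagonal, the columns of $A$ sampled in $Y^{(0)}$, and the Gram matrix of each $Y^{(a)}$.
2. Let $C_1$ index $\mathrm{Compress}(Y^{(0)})$. Set $d_i=\mathrm{res}_i(C_1)$ and $O_1=\mathrm{Top}([n],400n/q)$.
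3. Let $Z$ be the concatenation of $\mathrm{Compress}(Y^{(a)})$ over $a\ge1$, with index set $C_2$. *Round 2:* read $A_{C_2,\,C_2\cup O_1}$.
4. Let $C_3\subseteq C_2$ index $\mathrm{Compress}(Z)$. For $i\in O_1$, reset $d_i=\mathrm{res}_i(C_3)$. Set $O_2=\mathrm{Top}(O_1,s/4)$.
5. Output $\mathrm{Finish}(C_1\cup C_3\cup O_2,d)$.

With three rounds, the sample and the exceptions can both have size $O(\sqrt{nk})$, so both Gram matrices are affordable.

**Algorithm 3 (three rounds).**

1. Draw a uniform sample $Y$ of size $\lceil\sqrt{nk}\rceil$. *Round 1:* read its Gram matrix.
2. Let $C_1$ index $\mathrm{Compress}(Y)$. *Round 2:* read the diagonal and $A_{:,C_1}$. Set $d_i=\mathrm{res}_i(C_1)$ and $O_1=\mathrm{Top}([n],400\sqrt{nk})$.
3. *Round 3:* read $A_{O_1,O_1}$. Let $C_2$ index $\mathrm{Compress}(X_{:,O_1})$. For $i\in O_1$, reset $d_i=\mathrm{res}_i(C_2)$.
4. Output $\mathrm{Finish}(C_1\cup C_2,d)$.

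**Theorem 1.** *There is a constant $c$ such that the following holds for $ck/\epsilon\le s\le n$. Algorithms 1, 2 and 3 each output at most $s$ landmarks, which satisfy Eq. (1) with probability at least $0.9$. Their costs are, respectively,*
$$O(n^2k/s),\qquad O\big(nk+(nk)^{4/3}s^{-2/3}\big),\qquad O(nk).$$

### 3.2 Reconstruction in the trace norm

One more round reads the selected columns, at cost $ns$. Balancing this against the cost of selection gives the next result.

**Theorem 2.** *Eq. (2) can be achieved with probability at least $0.9$*

- *in two rounds, with $O(n^{3/2}k^{1/2}+nk/\epsilon)$ entries;*
- *in three rounds, with $O(n^{6/5}k^{4/5}+nk/\epsilon)$ entries;*
- *in four rounds, with $O(nk/\epsilon)$ entries.*

### 3.3 Reconstruction in the Frobenius norm

For Frobenius error we change the last two rounds. The third round finds approximate principal directions, and the fourth estimates the coordinates of all points along them.

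**Algorithm 4 (four rounds).** Put $K=\lceil k/\epsilon^2\rceil$, $T=\lceil\sqrt{nK}\rceil$ and $\kappa=10\log(200n)$.

1. *Rounds 1 and 2:* run steps 1–2 of Algorithm 3. Put $D=\sum_{i\notin O_1}d_i$ and $\mu=D/T$.
2. For $i\notin O_1$, let $y_i=P_{C_1}x_i$ and, with $0/0=0$,
$$\beta_i=y_i^\top\Big(\sum_{j\notin O_1}y_jy_j^\top\Big)^\dagger y_i,\qquad w_i=4T\beta_i+2Td_i/D,\qquad p_i=\min(1,\kappa w_i).$$
Set $p_i=1$ on $O_1$. Form $Z$ by including each column $x_i/\sqrt{p_i}$ independently with probability $p_i$. Abort if $Z$ has more than $100\sum_ip_i$ columns.
3. *Round 3:* read the Gram matrix of $Z$. Let $\theta_1\ge\theta_2\ge\cdots$ be its eigenvalues, padded with zeros. Let $r$ be the number of $a\le k+K$ with $\theta_a>\mu$. If $r=0$, output $\widehat A=0$. Otherwise let $V$ hold the top $r$ eigenvectors and put $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_r)$.
4. Draw $m=400(k+K)^2$ independent column indices $j_1,\dots,j_m$ of $Z$ with probabilities $\pi_j=\|V^\top e_j\|^2/r$. Put
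$$S=\frac1m\sum_{a=1}^m\frac{e_{j_a}e_{j_a}^\top}{\pi_{j_a}},\qquad W=SV(V^\top SV)^{-1},$$
aborting if the inverse does not exist. *Round 4:* read the corresponding columns of $A$, which determine $F=X^\top ZW\Theta^{-1}$.
5. Let $l\in\{0,\dots,r\}$ be the largest integer such that the first $l$ columns $F'$ of $F$ satisfy $\|F'\|\le3$. Put $\widehat A=F'\,\mathrm{diag}(\theta_1,\dots,\theta_l)\,F'^\top$ and output $\widehat A_k$.

The test in step 5 discards directions that are too noisy. It needs no estimate of the optimal error.

**Theorem 3.** *Algorithm 4 reads $O(nk^3\epsilon^{-2}\log^2(2n)+nk^2\epsilon^{-4})$ entries. With probability at least $0.9$,*
$$\|A-\widehat A\|=O(\epsilon/\sqrt k)\,\|A-A_k\|_F,\qquad \|A-\widehat A_k\|_F\le(1+O(\epsilon))\|A-A_k\|_F.$$
*The Frobenius guarantee can be achieved with the same rounds and cost for squared Euclidean distance matrices, and hence for all metrics of negative type.*

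## 4 Proofs

### 4.1 Proof of Theorem 1

We use three lemmas, proved in Appendix A. The first describes compression. Its second part is what allows Algorithm 2 to compress twice.

**Lemma 1.** *From the Gram matrix of $Y$ one can compute a matrix $Z=\mathrm{Compress}(Y)$ of at most $c_0k$ rescaled columns of $Y$ such that*
$$YY^\top\preceq2ZZ^\top+\frac{\rho(Y)}kI,\qquad \rho(Z)\le c_1\rho(Y).$$

In particular, if $C$ indexes $Z$, then
$$\|(I-P_C)Y\|^2\le\rho(Y)/k,\qquad \|(I-P_C)Y\|_F^2\le2\rho(Y).\tag{4}$$
For the second inequality, bound the top $k$ singular values of $(I-P_C)Y$ by the first inequality, and the others by the corresponding singular values of $Y$.

**Lemma 2.** *Let $Y$ be a uniform sample of size $u$. With probability at least $0.98$ there is a set $O$ of at most $400nk/u$ indices such that, for all $C\subseteq[n]$ and $\gamma>0$,*
$$\|(I-P_C)Y\|^2\le\gamma\rho(Y)/k\quad\Longrightarrow\quad\sum_{i\notin O}\mathrm{res}_i(C)\le400(1+100\gamma)\tau.$$

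The algorithms need not know $O$. If $|O|\le m$, then removing $\mathrm{Top}(J,m)$ from a set $J$ leaves a sum no larger than removing $O$ does.

**Lemma 3.** *Suppose $d_i\ge\mathrm{res}_i(C_0)$ for all $i$. Let $C$ consist of $C_0$ and $m$ independent indices drawn with probabilities proportional to $d_i$. Then $\mathbb E\,\mathrm{err}(C)\le\tau+(k/m)\sum_id_i$.*

*STEP 1: The total weight.* In each algorithm, the weights used by Finish satisfy $d_i\ge\mathrm{res}_i(C_0)$, because each is a residual with respect to a subset of $C_0$. We claim that their sum is at most $c_2\tau$ with probability at least $0.96$.

In all three algorithms, Eq. (4) and Lemma 2 with $\gamma=1$ give
$$\sum_{i\notin O_1}d_i=O(\tau)\tag{5}$$
with probability at least $0.98$. This proves the claim for Algorithm 1, where $O_1\subseteq C_0$. For Algorithm 3, Eq. (4) also gives $\sum_{i\in O_1}d_i\le2\rho(X_{:,O_1})\le2\tau$.

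For Algorithm 2, let $Y=[Y^{(1)},\dots,Y^{(q^2)}]$. This is a uniform sample of size $q^2g\ge1600nk/s$. Summing Lemma 1 over the groups gives
$$YY^\top\preceq2ZZ^\top+\frac{\rho(Y)}kI,\qquad\rho(Z)\le c_1\rho(Y).$$
Applying Eq. (4) to $Z$, we get
$$\|(I-P_{C_3})Y\|^2\le\frac{2\rho(Z)+\rho(Y)}k\le(2c_1+1)\frac{\rho(Y)}k.$$
By Lemma 2, with probability at least $0.98$ the residuals $\mathrm{res}_i(C_3)$ sum to $O(\tau)$ outside some set of at most $s/4$ indices. Hence $\sum_{i\in O_1\setminus O_2}d_i=O(\tau)$. Since $O_2\subseteq C_0$, the claim follows.

*STEP 2: Accuracy and size.* Condition on the event of Step 1. For large enough $c$, Lemma 3 gives $\mathbb E[\mathrm{err}(C)-\tau]\le\epsilon\tau/100$. This variable is nonnegative, so Markov's inequality gives Eq. (1) with conditional probability at least $0.99$. The output has at most $2c_0k+s/4+s/2\le s$ elements.

*STEP 3: Cost.* The bounds for Algorithms 1 and 3 can be read off their descriptions. Algorithm 2 reads at most
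$$n(kq+1)+q^2g^2+c_0kq^2\big(c_0kq^2+400n/q\big)$$
entries. Since $nk/s^2\le q^3$, we have $q^2g^2=O(q^2+nkq)$. Since $s\ge k$, we have $q^3\le8n/k$, so $k^2q^4=O(nkq)$. The total is $O(nkq)$, as claimed. ∎

### 4.2 Proof of Theorem 2

Take $s=\lceil s_0+ck/\epsilon\rceil$, where $s_0$ is $\sqrt{nk}$, $n^{1/5}k^{4/5}$ and $0$ in the three cases. If $s>n$, read all $n^2\le ns$ entries. Otherwise run Algorithm 1, 2 or 3, respectively, read $A_{:,C}$ in one more round, and output $[A\langle C\rangle]_k$. The bounds follow from Theorem 1. In the second case we use $(nk)^{4/3}s_0^{-2/3}=ns_0=n^{6/5}k^{4/5}$. ∎

### 4.3 Proof of Theorem 3

Put $\zeta=\|A-A_k\|_F$, $\eta=\zeta/\sqrt K$, $G=XX^\top$ and $H=ZZ^\top$. Since $\tau\le\sqrt n\,\zeta$, Eq. (5) gives $\mu=O(\eta)$ with probability at least $0.98$. We condition on the first two rounds.

*STEP 1: $H$ approximates $G$.* Fix $i\notin O_1$. The definition of $\beta_i$ and the identity $D=T\mu$ give
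$$y_iy_i^\top\preceq\beta_i\sum_{j\notin O_1}y_jy_j^\top\preceq\beta_i(2G+2DI)\preceq2T\beta_i(G+\mu I).$$
Therefore $x_ix_i^\top\preceq2y_iy_i^\top+2d_iI\preceq w_i(G+\mu I)$. So the vectors $\tilde x_i=(G+\mu I)^{\dagger/2}x_i$ satisfy $\|\tilde x_i\|^2\le w_i$ for $i\notin O_1$, and $\sum_i\tilde x_i\tilde x_i^\top\preceq I$.

Let $\xi_i$ indicate that $i$ is included in $Z$. For $0<p_i<1$, the matrices $(\xi_i/p_i-1)\tilde x_i\tilde x_i^\top$ are centered and have norm at most $1/\kappa$. Their second moments sum to at most $I/\kappa$. Indices with $p_i=0$ have $x_i=0$. By Theorem 6 in Appendix C, with probability at least $0.99$ the sum has norm at most $1/2$. That is,
$$G\preceq2H+\mu I,\qquad H\preceq\tfrac32G+\tfrac\mu2I.\tag{6}$$
The eigenvalue of $G$ with index $k+K+1$ is at most $\eta$. Hence
$$\theta_{r+1}\le\max(\mu,\theta_{k+K+1})=O(\eta).\tag{7}$$
If $r=0$, Eqs. (6) and (7) give $\|A-\widehat A\|=\|G\|=O(\eta)$, and we go to Step 4.

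*STEP 2: The error in $F$.* Split the singular value decomposition of $Z$ as $Z=U\Theta^{1/2}V^\top+N$, where $NV=0$. Since $V^\top W=I$,
$$F=F_0+E\Theta^{-1},\qquad F_0=X^\top U\Theta^{-1/2},\qquad E=X^\top NW.$$
By Eq. (6), $\|F_0\|^2\le2+\mu/\theta_r\le3$. Next, $NN^\top\preceq H$ gives
$$\|X^\top N\|_F^2=\mathrm{tr}(GNN^\top)\le\mathrm{tr}\big((G-G_k)H\big)+k\|N^\top GN\|.$$
The first term has expectation $\mathrm{tr}((G-G_k)G)=\zeta^2$, so it is at most $100\zeta^2$ with probability at least $0.99$. By Eqs. (6) and (7), the second is at most $k(2\theta_{r+1}^2+\mu\theta_{r+1})=O(\zeta^2)$.

Given $Z$, the matrices $V^\top SV$ and $X^\top NSV$ are averages of $m$ independent terms with means $I$ and $0$. Computing second moments gives
$$\mathbb E\|V^\top SV-I\|_F^2\le\frac{r^2}m,\qquad\mathbb E\|X^\top NSV\|_F^2\le\frac rm\|X^\top N\|_F^2.$$
Thus, with probability at least $0.98$, $\|(V^\top SV)^{-1}\|\le2$ and $\|E\|=O(\zeta\sqrt{r/m})=O(\eta)$.

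*STEP 3: The cutoff.* Primes denote the first $l$ columns. Expanding $\widehat A$ gives
$$\widehat A-X^\top U'U'^\top X=E'F'^\top+F_0'E'^\top,$$
which has norm at most $5\|E\|$. By Eq. (6),
$$\|A-X^\top U'U'^\top X\|=\|(I-U'U'^\top)G(I-U'U'^\top)\|\le2\theta_{l+1}+\mu.$$
If $l=r$, this is $O(\eta)$ by Eq. (7). If $l<r$, the maximality of $l$ gives $3<\|F_0\|+\|E\|/\theta_{l+1}$, so $\theta_{l+1}<\|E\|$. In both cases $\|A-\widehat A\|=O(\eta)$.

*STEP 4: Truncation.* Let $B=\widehat A_k$. Expanding $\|\widehat A-B\|_F^2\le\|\widehat A-A_k\|_F^2$ gives
$$\|A-B\|_F^2-\zeta^2\le2\langle\widehat A-A,\,B-A_k\rangle\le2\sqrt{2k}\,\|\widehat A-A\|\,(\|A-B\|_F+\zeta).$$
Therefore
$$\|A-B\|_F\le\zeta+2\sqrt{2k}\,\|\widehat A-A\|=(1+O(\epsilon))\zeta.\tag{8}$$
The abort in step 2 of the algorithm has probability at most $0.01$, so all failure probabilities sum to at most $0.07$. Since $\sum_i\beta_i\le c_0k$, the matrix $Z$ has $O(\kappa kT)$ columns. Round 3 therefore costs $O(\kappa^2k^2nK)$, and round 4 costs $nm$.

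*STEP 5: Distance matrices.* Let $\Delta_{ij}=\|x_i-x_j\|^2$, translated so that $x_1=0$. Read the first column $a$ of $\Delta$ in round 1. Then $\Delta=a\mathbf 1^\top+\mathbf 1a^\top-2A$, so each entry of $\Delta$ reveals the same entry of $A$. Also $2\|A-A_{k+2}\|_F\le\|\Delta-\Delta_k\|_F$. Run Algorithm 4 with rank $\min(n,k+2)$ and truncate $a\mathbf 1^\top+\mathbf 1a^\top-2\widehat A$ to rank $k$. The inequality in Eq. (8) holds for arbitrary matrices and finishes the proof. ∎

## 5 Related work on adaptive sampling of matrices

### 5.1 Kernel approximation

Uniform sampling (Williams and Seeger, 2001) and sampling from the diagonal (Drineas and Mahoney, 2005) use one and two rounds, but have no worst-case relative-error guarantee. Randomly pivoted Cholesky (Chen et al., 2025) uses a round per pivot. Epperly (2026) showed that it needs a nearly optimal number of pivots.

Musco and Musco (2017) compute ridge leverage scores by recursive halving. Building on this, Musco and Woodruff (2017) and Bakshi et al. (2020) obtain relative Frobenius error, the latter from $\widetilde O(nk/\epsilon)$ entries. Algorithm 4 follows these two papers in reading a submatrix of side about $\sqrt n$, and Bakshi and Woodruff (2018) in reducing distances to inner products. Its regression step is that of Drineas et al. (2008).

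### 5.2 Sampling lemmas

Lemma 1 follows from the stable-rank form of spectral sparsification (Batson et al., 2012; Cohen et al., 2016). Lemma 2 uses the leave-one-out argument of Cohen et al. (2015), in the ridge form of Cohen et al. (2017). Lemma 3 is a variant of the adaptive sampling theorem of Deshpande et al. (2006). Wang and Singh (2018) extended that theorem to inexact residuals, and we use their terms *selection* and *reconstruction*.

### 5.3 Rounds of adaptivity

Algorithm 3 solves a sample of square-root size and then treats its violators. This pattern is classical in randomized parallel selection (Reischuk, 1985) and linear programming (Clarkson, 1995).

The closest tradeoff known to us is due to Black et al. (2025). They study learning a partition into $k$ classes from same-class queries, which is the case of a zero-one kernel of exact rank $k$. For constant $t$ they obtain *deterministic* complexity $\Theta(n^{1+1/(2^t-1)}k^{1-1/(2^t-1)})$. Our results concern randomized algorithms and arbitrary PSD matrices. Once the matrix is only approximately of low rank, reconstruction becomes harder than selection, and the exponents $3/2$ and $6/5$ appear.

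## 6 Discussion

### 6.1 Limitation of fewer rounds

The next theorem, proved in Appendix B, matches Theorems 1 and 2.

**Theorem 4.** *Let $n\ge9$, $5\le k\le n$ and $\alpha\ge1$. Consider randomized $t$-round algorithms that succeed with probability at least $2/3$ on every PSD matrix.*

1. *Let $k\le s\le n/4$. Selecting at most $s$ landmarks with $\mathrm{err}(C)\le\alpha\tau$ costs $\Omega(nk)$ for every $t$. It costs $\Omega(n^2k/s)$ if $t=1$, and $\Omega((nk)^{4/3}s^{-2/3})$ if $t=2$.*
2. *Fix a Schatten norm $\|\cdot\|_p$ with $1\le p\le\infty$. Producing a matrix $B$, of any rank, with $\|A-B\|_p\le\alpha\|A-A_k\|_p$ costs $\Omega(nk)$ for every $t$. It costs $\Omega(n^2)$ if $t=1$, $\Omega(n^{3/2}k^{1/2})$ if $t=2$, and $\Omega(n^{6/5}k^{4/5})$ if $t=3$.*

**Remark 1.** The hard instances for selection are partitions with one hidden singleton. For reconstruction we also hide a small entry in the singleton's column. The algorithm must then spend a round reading that column, which accounts for the shift by one row in Table 1.

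**Remark 2.** For fixed $k\ge5$ and $\epsilon$, Theorems 3 and 4 show that exactly four rounds are needed for relative Frobenius error from $n\,\mathrm{polylog}\,n$ entries.

### 6.2 Time complexity

All our algorithms use polynomially many arithmetic operations. We have not optimized the running time or the constants.

### 6.3 Dependence on the accuracy

The bounds for selection are tight in all parameters. For reconstruction, the term $nk/\epsilon$ is the cost of reading the landmarks, and we prove tightness only for fixed $\epsilon$. Theorem 3 has a worse dependence on $k$ and $\epsilon$ than the many-round algorithm of Bakshi et al. (2020). We do not know whether $\widetilde O(nk/\epsilon)$ entries give relative Frobenius error in exactly four rounds.

## Appendix A. Analysis of the sampling schemes

**Proof of Lemma 1.** The Gram matrix determines $Y$ up to an isometry, so we may compute with any factorization of it. Put $G=YY^\top$, $\nu=\tau_k(Y)/k\le\rho(Y)/k$ and $B=(G+\nu I)^{\dagger/2}Y$. Then $\|B\|\le1$. Also $\|B\|_F^2\le2k$, since the top $k$ singular values contribute at most $k$, and so do the rest.

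Apply Theorem 5 in Appendix C with accuracy $1/2$, and let $Z=YS$ with its zero columns removed. Then $Z$ has at most $c_0k$ columns, and
$$-\tfrac12(G+\nu I)\preceq ZZ^\top-G\preceq\tfrac12(G+\nu I).$$
The left inequality gives the first claim. For the second, let $\Pi'$ project onto the range of $\Pi Z$, which has dimension at most $c_0k$. The right inequality gives
$$\rho(Z)=\mathrm{tr}(\Pi'ZZ^\top)\le\tfrac32\rho(Y)+\tfrac12c_0k\nu\le\tfrac{3+c_0}2\rho(Y).\qquad∎$$

**Proof of Lemma 2.** Suppose first that $\tau>0$. Put $\lambda=(u+1)\tau/(nk)$ and $\phi(x)=x^\top(YY^\top+\lambda I)^{-1}x$.

With $v=(YY^\top+\lambda I)^{-1}x$, we have $x=Y(Y^\top v)+\lambda v$ and $\phi(x)=\|Y^\top v\|^2+\lambda\|v\|^2$. By the triangle and Cauchy–Schwarz inequalities,
$$\|(I-P_C)x\|^2\le\big(\|(I-P_C)Y\|^2+\lambda\big)\,\phi(x).\tag{9}$$

Append an independent uniform column $x$ to $Y$, obtaining $Y^+$. The Sherman–Morrison formula gives
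$$x^\top(Y^+Y^{+\top}+\lambda I)^{-1}x=\frac{\phi(x)}{1+\phi(x)}.$$
The same quadratic form, summed over all $u+1$ columns of $Y^+$, equals
$$\sum_a\frac{\sigma_a(Y^+)^2}{\sigma_a(Y^+)^2+\lambda}\le k+\frac{\rho(Y^+)}\lambda.$$
The right side has expectation $2k$. The columns are exchangeable and $\min(1,\phi)\le2\phi/(1+\phi)$. Therefore
$$\mathbb E\sum_{i=1}^n\min(1,\phi(x_i))\le\frac{4nk}{u+1}.\tag{10}$$

If $\tau=0$, Eqs. (9) and (10) hold for every $\lambda>0$. As $\lambda\downarrow0$, $\phi$ increases to a limit. By monotone convergence both hold at $\lambda=0$, with Eq. (9) restricted to points where the limit is finite.

By Markov's inequality, with probability at least $0.98$ the sum in Eq. (10) is at most $400nk/(u+1)$ and $\rho(Y)\le100u\tau/n$. Take $O=\{i:\phi(x_i)>1\}$, which has the required size. Summing Eq. (9) over $i\notin O$ gives at most
$$\Big(\frac{100\gamma u\tau}{nk}+\lambda\Big)\frac{400nk}{u+1}\le400(100\gamma+1)\tau.\qquad∎$$

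**Proof of Lemma 3.** Let $R=(I-P_{C_0})X$ and $D=\sum_id_i$. If $D=0$, then $R=0$ and $\mathrm{err}(C)=\tau$. Otherwise let $j_1,\dots,j_m$ be the sampled indices. For a unit vector $v$, consider
$$y=P_{C_0}Xv+\frac1m\sum_{a=1}^m\frac{Dv_{j_a}}{d_{j_a}}\,Re_{j_a}.$$
This vector lies in the range of $P_C$ and has mean $Xv$. Moreover,
$$\mathbb E\|y-Xv\|^2\le\frac Dm\sum_{j:d_j>0}\frac{v_j^2\|Re_j\|^2}{d_j}\le\frac Dm.$$
Summing over the top $k$ right singular vectors of $X$ gives $\mathbb E\|(I-P_C)X_k\|_F^2\le kD/m$. The row spaces of $X-X_k$ and $X_k$ are orthogonal, so Eq. (3) gives
$$\mathrm{err}(C)\le\|X-P_CX_k\|_F^2=\tau+\|(I-P_C)X_k\|_F^2.\qquad∎$$

## Appendix B. Proof of the lower bounds

A partition of $[n]$ defines a matrix $M$, with $M_{ij}=1$ if $i$ and $j$ share a class and $M_{ij}=0$ otherwise. This matrix is PSD, and its rank is the number of classes. A *list algorithm* makes at most $Q$ queries to $M$ and outputs a set $L$ of at most $s$ indices. We regard its off-diagonal queries as the edges of a graph on $[n]$.

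**Lemma 4.** *Let $h\ge1$ be an integer and $0<s\le n/4$. In each case below there is a random partition with at most $4h+1$ classes, one of which is a uniformly distributed singleton $\{z\}$, such that every deterministic list algorithm has $\Pr[z\in L]\le1/2$.*

- *(a) Any number of rounds, and $Q\le nh/200$.*
- *(b) One round, and $Q\le n^2h/(32s)$.*
- *(c) Two rounds, $s\ge h$, and $Q\le qnh$, where $q:=(nh/s^2)^{1/3}/100\ge1$.*

**Proof.** Give each index $i$ a *level* $\ell_i\in\{0,1,2,3\}$, with probabilities $p_0,\dots,p_3$ chosen below. Also give it uniform *labels* $b_0(i),\dots,b_3(i)\in[h]$. Its class is $(\ell_i,b_{\ell_i}(i))$. Pick $z\in[n]$ uniformly. All these choices are independent.

We compare several worlds on this probability space. In *world $a$*, for $a\in\{0,1,2,3\}$, the level of $z$ is overwritten by $a$. In *world $\star$*, the index $z$ forms its own class. World $\star$ is the hard distribution. Superscripts indicate the world, and $\Gamma^a$ is the set of neighbors of $z$ in the final query graph.

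*Hiding.* World $a$ has the law of the unmodified partition conditioned on $\ell_z=a$, an event of probability $p_a$. Without the conditioning, $z$ is independent of the run. Hence
$$\Pr[z\in L^a]\le\frac s{np_a},\qquad\mathbb E|\Gamma^a|\le\frac{2Q}{np_a}.\tag{11}$$

*Coupling.* Worlds $\star$ and $a$ differ only on pairs $\{z,j\}$ with $\ell_j=a$ and $b_a(j)=b_a(z)$. Call such a pair an *$a$-collision*. The two runs agree until an $a$-collision is queried. The run in world $\star$ does not depend on the labels of $z$.

*Case (a).* Take $p_0=1$ and $m=\lfloor h/10\rfloor$, and process the queries one at a time. With probability at least $0.9$, the first $m$ queries incident to $z$ in world $\star$ contain no $0$-collision. In that event, either the runs in worlds $\star$ and $0$ coincide, or both make at least $m+1$ queries incident to $z$. By Eq. (11),
$$\Pr[z\in L^\star]\le\frac1{10}+\frac sn+\frac{2Q}{n(m+1)}\le\frac1{10}+\frac14+\frac1{10}.$$

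*Case (b).* Take $p_1=4s/n$ and $p_0=1-p_1$. The first batch is fixed, so the expected degree of $z$ in it is at most $2Q/n$. Hence
$$\Pr[\text{round 1 contains a 1-collision}]\le\frac{2Qp_1}{nh}.\tag{12}$$
This is at most $1/4$. By Eq. (11), also $\Pr[z\in L^1]\le1/4$.

*Case (c).* Take
$$p_1=\frac1{20q},\qquad p_3=\frac{10s}n,\qquad p_2=400q^2p_3.$$
Since $q^3s^2=nh/10^6$, we have $p_2+p_3\le4010\,h/(10^6qs)<0.01$. Thus $p_0=1-p_1-p_2-p_3$ is positive.

The three rare levels have different roles. Level 1 hides $z$ during the first round. Level 2 hides most of level 3 during the first round. Level 3 then hides $z$ until the end.

Let $R^a$ be the number of level-3 indices in $\Gamma^a$. Conditioning on everything except $b_3(z)$ shows that the runs in worlds $\star$ and $3$ differ with probability at most $\mathbb E\min(1,R^\star/h)$. By Eq. (11),
$$\Pr[z\in L^\star]\le\tfrac1{10}+\mathbb E\min(1,R^\star/h).$$
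Eq. (12) holds here too. It shows that worlds $\star$ and $1$ give the same first-round answers with probability at least $0.9$. They then have the same second batch, so $R^\star=R^1$. Therefore
$$\Pr[z\in L^\star]\le\tfrac15+\mathbb ER^1/h.\tag{13}$$

It remains to bound $\mathbb ER^1$. Fix an index $j$, and let $\deg_1(j)$ be its degree in the first batch. Let $\mathcal B_j$ be the event that some first-round neighbor $i\ne z$ of $j$ has $\ell_i=a$ and $b_a(i)=b_a(j)$ for some $a\in\{2,3\}$. This event does not depend on $\ell_j$, and
$$\Pr[\mathcal B_j]\le\deg_1(j)(p_2+p_3)/h.$$

Fix everything except $\ell_j$, with $z\ne j$ and $\mathcal B_j$ false. In world 1, all first-round answers on edges at $j$ are zero, both when $\ell_j=2$ and when $\ell_j=3$. The other answers do not involve $\ell_j$. So the second batch is the same for these two values of $\ell_j$. It follows that
$$\Pr[\ell_j=3,\ j\in\Gamma^1]\le p_3\Pr[\mathcal B_j]+\frac{p_3}{p_2}\Pr[\ell_j=2,\ j\in\Gamma^1].$$
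Summing over $j$ and using Eq. (11),
$$\mathbb ER^1\le\frac{2Qp_3(p_2+p_3)}h+\frac{p_3}{p_2}\cdot\frac{2Q}{np_1}\le\frac{80200\,q^3s^2}n+\frac h{10}<\frac h5.$$
Eq. (13) now gives $\Pr[z\in L^\star]<2/5$. ∎

**Proof of Theorem 4.** Put $h=\lfloor(k-1)/4\rfloor\ge k/8$. By averaging over the coins, it suffices to bound the success probability of deterministic algorithms under the distributions of Lemma 4.

*Selection.* Take $A=M$, so that $\tau=0$. The feature vector of $z$ is orthogonal to all others, so a successful set must contain $z$. Cases (a), (b) and (c) give the three bounds. If $q<1$ in case (c), the claimed bound is $O(nk)$ and follows from case (a).

*Reconstruction.* Put $\delta=1/(3\alpha n)$. Draw $(M,z)$ as in Lemma 4, draw $y$ uniformly from $[n]\setminus\{z\}$, and set
$$A^0=M+\delta^2I,\qquad A=A^0+\delta(e_ze_y^\top+e_ye_z^\top).$$
Then
$$A=(M-e_ze_z^\top)+(e_z+\delta e_y)(e_z+\delta e_y)^\top+\delta^2(I-e_ye_y^\top).$$
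All three terms are PSD, and the first two have total rank at most $k$. Thus $A$ is PSD and $\|A-A_k\|_p\le n\delta^2$. A successful output is within $\alpha n\delta^2=\delta/3$ of $A$ in every entry. Given $(M,z)$, a fixed output therefore succeeds for at most one value of $y$.

Run a $t$-round algorithm of cost $Q\ge1$ on $A^0$. Let $L$ be the set of indices of degree at least $n/10$ in its query graph, so $|L|\le20Q/n$. The whole query graph is determined by the answers of the first $t-1$ rounds. Hence $L$ is the output of a $(t-1)$-round list algorithm for $M$.

Unless $\{z,y\}$ is queried, the runs on $A$ and $A^0$ coincide. If $z\notin L$, the conditional success probability on $A$ is therefore at most $(n/10+1)/(n-1)\le1/4$. Whenever $\Pr[z\in L]\le1/2$, the overall success probability is at most $5/8<2/3$.

We may assume $Q\le n^2/800$, since otherwise all the claimed bounds hold. Put $s=200Q/n\le n/4$, so that $|L|\le s$.

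- For every $t$, case (a) forces $Q>nh/200$. In particular, $s>h$.
- If $t=1$, the list is fixed in advance and $\Pr[z\in L]\le1/4$. This is a contradiction, so $Q>n^2/800$.
- If $t=2$, case (b) forces $Q>n^2h/(32s)$. Hence $Q^2=\Omega(n^3h)$.
- If $t=3$ and $q\ge1$, case (c) forces $Q>(nh)^{4/3}s^{-2/3}/100$. Hence $Q^{5/3}=\Omega(n^2h^{4/3})$, that is, $Q=\Omega(n^{6/5}h^{4/5})$.
- If $t=3$ and $q<1$, then $s=\Omega(\sqrt{nh})$. Hence $Q=\Omega(n^{3/2}h^{1/2})$, which is stronger. ∎

## Appendix C. Two cited matrix results

**Theorem 5 (Cohen et al., 2016).** *Let $B$ be a real matrix with $\|B\|\le1$ and $\|B\|_F^2\le d$, where $d\ge1$, and let $0<\gamma<1$. A polynomial-time algorithm finds a diagonal matrix $S$ with $O(d/\gamma^2)$ nonzero entries such that $\|BS^2B^\top-BB^\top\|\le\gamma$.*

**Theorem 6 (matrix Bernstein inequality; Tropp, 2012).** *Let $S_i$ be independent, centered, symmetric $n\times n$ random matrices with $\|S_i\|\le b$ and $\|\sum_i\mathbb ES_i^2\|\le v$. Then, for every $x>0$,*
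$$\Pr\Big[\Big\|\sum_iS_i\Big\|\ge x\Big]\le2n\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).$$
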